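# Cube Root Error Bounds in Every Dimension for Mode Estimators with Convex Windows of Free Shape

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate the mode of a density on $\Re^d$ by the centroid of a convex set of given volume that holds the most observations, or of a smallest convex set that holds a given number of them. For $d\ge3$ the convex sets are not a Donsker class. We prove nevertheless that in every dimension these estimators satisfy, up to a bias term, the cube root upper bound known for a window of fixed shape, with an exponential tail. We assume a well separated, nondegenerate quadratic peak and a small bandwidth $\delta_n$ with $n\delta_n^{d+4}\gg\log n$. If the density has three continuous derivatives near the mode, a suitable bandwidth gives the error $O_p(n^{-2/(d+7)})$. The proof rests on a coupling inequality for two samples with the same law, and on the projective invariance of convexity.

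**KEYWORDS:** Cube root asymptotics, Minimum volume convex set, Non-Donsker class, Shrinking bandwidth, Coupling, Projective map.

## 1. INTRODUCTION

Chernoff (1964) located the mode of a density on the line by the interval of given length that holds the most observations. Venter (1967) used the shortest interval that holds a given number. In $\Re^d$ the interval becomes a convex window, and its shape must be chosen. Kim (1994), extending Kim and Pollard (1990), fixed the shape in advance. For windows of volume $\alpha_n$, that paper found a random error of order

$$\gamma_n=n^{-1/3}\alpha_n^{-(d+1)/3d}.$$

Balancing this against a bias of order $\alpha_n^{2/d}$ gives the rate $n^{-2/(d+7)}$. Sager (1979) let the data choose the shape, by taking the smallest convex set with a given count. His window is affine equivariant and needs no choice of metric.

Existing cube root theory does not reach Sager's window. It uses maximal inequalities for small classes of sets, as do the results of Nolan (1991) and Davies (1992) on ellipsoids and the set-valued limit theorems of Berthet and Einmahl (2022). The rates obtained for general convex windows (Sager (1979), Hartigan (1987), Polonik (1997)) are slower.

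The obstacle is real. For $d\ge4$, the counts of $\lambda$ uniform points in convex sets deviate from their means by as much as a multiple of $\lambda^{(d-1)/(d+1)}$, and this order is exact (Schmidt (1975), Stute (1977); see also Kur, Dagan and Rakhlin (2019) and Han (2021)). Even with this sharp bound, the usual argument yields only $(n\alpha_n)^{-1/(d+1)}$ in place of $\gamma_n$, and the overall rate $n^{-2/(3d+2)}$. At Kim's optimal bandwidth and for $d\ge7$, the deviations exceed the count lost by moving the window through its whole width.

In this paper we show that, despite this overfitting, the centroid of the window obeys the bound for a fixed shape in every dimension.

Let $\xi_1,\dots,\xi_n$ be independent observations from a distribution $P$ with density $p$. Write $P_n$ for the empirical measure, $N(C)=nP_nC$ for the count in $C$, $|C|$ for the volume, and $\theta(C)$ for the centroid. Sets are identified with their indicators, and $B(r)$ is the closed ball of radius $r$ about the origin. We assume:

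- **(A1)** $p_0=p(\theta_0)>\sup_{|x-\theta_0|\ge r}p(x)$ for every $r>0$.
- **(A2)** $p$ is continuously differentiable near $\theta_0$, and $\nabla\log p(\theta_0+x)=-Vx+o(|x|)$ with $V$ positive definite.

Bias is measured by the departure of $p$ from the Cauchy shape with the same curvature. For small $r$ put

$$q(x)=\Big(1+\frac{x'Vx}{d+1}\Big)^{-(d+1)/2},\qquad \omega(r)=\sup_{|x|\le r}\big|\nabla\log p(\theta_0+x)-\nabla\log q(x)\big|.$$

Always $\omega(r)=o(r)$, and $\omega(r)=O(r^2)$ if $p$ is $C^3$ near $\theta_0$.

A convex body is a compact convex set with interior points. A *class of windows* $\mathcal C$ is a nonempty set of convex bodies with two properties. It is closed in the space of convex bodies under the Hausdorff metric. It also contains $gC$ whenever $C\in\mathcal C$ and $g(x)=(Lx+b)/(v'x+v_0)$ is an invertible projective map whose denominator is positive on $C$. The main example is the class of **all** convex bodies. Others are the ellipsoids, and the polytopes with at most $j$ facets, where $j>d$ may depend on $n$ in any way.

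The estimator is $\hat\theta_n=\theta(\hat C_n)$, where $\hat C_n\in\mathcal C$ is of one of two types.

- **Type I** maximizes $N(C)$ subject to $|C|=\alpha_n$.
- **Type II** minimizes $|C|$ subject to $N(C)\ge m_n$. Here we define $\alpha_n=m_n/(np_0)$.

The bandwidth is $\delta_n=\alpha_n^{1/d}$. All results hold for every choice among optimal windows, with outer probability where necessary.

Our main result, Theorem 3.3, assumes (A1), (A2), small $\alpha_n$, and $n\delta_n^{d+4}\ge A\log n$. It states that

$$\mathbb P\{|\hat\theta_n-\theta_0|>t\}\le A\exp\{-c(t/\gamma_n)^3\}\qquad\text{for } A\omega(A\delta_n)\le t\le\delta_n, \tag{1.1}$$

with constants that do not depend on $\mathcal C$. The order $\gamma_n$ is exact for intervals, by Chernoff's theorem. For $d\ge2$ we prove upper bounds only and do not obtain a limit distribution.

Section 2 gives the inequalities that take the place of maximal inequalities. Section 3 proves consistency and (1.1), and discusses constant and optimal bandwidths. Section 4 treats symmetric and asymmetric examples.

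## 2. COUPLING INEQUALITIES

We shall not compare a maximum over windows with its population version. We compare it with the same maximum for a second sample, which has the same law and lies close to the first. The two maxima have equal means, however much they overfit, so only the fluctuation of their difference matters.

Distributional symmetries have been used to locate optimizers in random media, for instance by Cator and Groeneboom (2006) and Dembin, Elboim, Hadas and Peled (2024). The proof of the next lemma combines Lindeberg's replacement of one variable at a time with a differential inequality of the kind used by Chatterjee (2007).

**Lemma 2.1.** Let $(\xi_i,\eta_i)$, $i\le n$, be independent pairs in which $\xi_i$ and $\eta_i$ have the same law. Let $F$ be bounded and measurable. Suppose that for each $i$, every function $f$ obtained from $F$ by fixing all arguments but the $i$-th satisfies

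$$\sup f-\inf f\le1,\qquad \mathbb E|f(\eta_i)-f(\xi_i)|\le\sigma^2/n.$$

Then for $u>0$,

$$\mathbb P\{F(\eta)-F(\xi)\ge u\}\le\exp\Big\{-\frac{u^2}{4(\sigma^2+u)}\Big\}. \tag{2.1}$$

**Proof.** Write $G=F(\eta)-F(\xi)=\sum_i\Delta_i$, where

$$\Delta_i=F(\eta_1,\dots,\eta_i,\xi_{i+1},\dots,\xi_n)-F(\eta_1,\dots,\eta_{i-1},\xi_i,\dots,\xi_n).$$

Let $\mathbb E_i$ integrate over the $i$-th pair with the other pairs fixed. Equality of the marginals gives $\mathbb E_i\Delta_i=0$, and by assumption $\mathbb E_i|\Delta_i|\le\sigma^2/n$. As the $i$-th pair varies, $G$ stays in some interval $[z,z+2]$. Hence for $\tau\ge0$,

$$\mathbb E_i\Delta_ie^{\tau G}=\mathbb E_i\Delta_i\Big(e^{\tau G}-\frac{e^{\tau z}+e^{\tau(z+2)}}2\Big)\le\frac{\sigma^2}n\,\frac{e^{2\tau}-1}2\,e^{\tau z}\le\frac{\sigma^2}n\,\frac{e^{2\tau}-1}2\,\mathbb E_ie^{\tau G}.$$

Take expectations and sum over $i$. For $\tau\le1/2$ this gives $\frac{d}{d\tau}\log\mathbb Ee^{\tau G}\le2\sigma^2\tau$, so $\mathbb Ee^{\tau G}\le e^{\sigma^2\tau^2}$. Apply Markov's inequality with $\tau=u/\{2(\sigma^2+u)\}$. ∎

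When $F$ is a maximum over windows, the level sets of $f$ are unions of windows. These need not be convex, but their boundaries are small. Fix $\alpha=\delta^d$. An *$R$-family* is a nonempty, Hausdorff compact family of convex bodies that lie in $B(R\delta)$ and have volume at least $\alpha/8$.

**Lemma 2.2.** Let $U$ be the union of an $R$-family. The points of $U$ within distance $h$ of some point outside $U$ lie in a set of volume at most $K\delta^{d-1}h$, where $K$ depends only on $d$ and $R$.

**Proof.** Rescale so that $\delta=1$. By John's theorem each member contains a ball of radius $2r$, for some $r=r(d,R)>0$. Let $\{z_j\}$ be a finite $r$-net of $B(R)$, and let $U_j$ be the union of the members that contain $z_j+B(r)$. The sets $U_j$ are compact and their union is $U$.

We may assume $h<r$. Put $\epsilon=h/r$ and $U_j^-=(1-\epsilon)U_j+\epsilon z_j$. Convexity of each member gives $U_j^-+B(h)\subset U_j$. The points in question therefore lie in $\bigcup_j(U_j\setminus U_j^-)$, and

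$$|U_j\setminus U_j^-|=\{1-(1-\epsilon)^d\}|U_j|\le d\epsilon|B(R)|.\qquad∎$$

**Theorem 2.3 (Comparison of maxima).** Let $\mathcal W$ be an $R$-family, let $0\le\bar m\le\infty$ and $\bar\kappa\ge0$, and put

$$F(\xi)=\max_{C\in\mathcal W}\big\{\min(N(C),\bar m)-\bar\kappa|C|\big\}.$$

Let $(\xi_i,\eta_i)$ be independent, identically distributed pairs with both marginals $P$, where $p\le p_0$. If

$$\mathbb P\{\xi_1\in B(R\delta),\ |\eta_1-\xi_1|>h\}\le\beta,$$

then (2.1) holds with $\sigma^2=2n(Kp_0\delta^{d-1}h+\beta)$.

**Proof.** The count is upper semicontinuous jointly in the window and the sample. So the maximum is attained and $F$ is measurable.

Fix all observations but one. Let $N_0$ and $F_0$ be the count and the maximum with that observation left out. Then $F_0\le f\le F_0+1$. For $0<y\le1$, the set $U_y=\{f\ge F_0+y\}$ is the union of those $C\in\mathcal W$ for which

$$\min(N_0(C)+1,\bar m)-\bar\kappa|C|\ge F_0+y.$$

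This subfamily is compact. By equality of the marginals and Lemma 2.2,

$$\mathbb E|U_y(\eta_1)-U_y(\xi_1)|=2\mathbb P\{\xi_1\in U_y,\ \eta_1\notin U_y\}\le2(Kp_0\delta^{d-1}h+\beta).$$

Since $f=F_0+\int_0^1U_y\,dy$, Lemma 2.1 applies. ∎

The order $n\delta^{d-1}h$ is that of the variance of the change in count when a *single* window is moved by $h$. The entropy of $\mathcal W$ does not enter.

We construct the second sample by mapping the observations and making up the missing mass with fresh points. Its counts are denoted by $N^*$.

**Lemma 2.4.** Let $g$ be an invertible projective map defined on a convex body $D$, with absolute Jacobian $J_g$. Let $a:\Re^d\to[0,1]$ be measurable and vanish off $D$. Suppose $Pa<1$ and $ap\le(p\circ g)J_g$ on $D$. Then there are independent, identically distributed pairs $(\xi_i,\eta_i)$, with both marginals $P$, such that:

(i) given $\xi_i$, we have $\eta_i=g\xi_i$ with probability at least $a(\xi_i)$;

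(ii) for every value of $\xi$ and every convex body $C\subset D$, with conditional probability at least $1/2$,

$$N^*(gC)\ge nP_n(aC)+n\frac{P_n(1-a)}{P(1-a)}\big\{P(gC)-P(aC)\big\}-1. \tag{2.2}$$

**Proof.** Let $Q$ be $P$ minus the image under $g$ of the measure $a\,dP$. By hypothesis $Q$ is nonnegative, and its mass is $P(1-a)$. Put $\eta_i=g\xi_i$ with probability $a(\xi_i)$, and otherwise draw $\eta_i$ from $Q/P(1-a)$. Then $\eta_i$ has law $P$.

Given $\xi$, the count $N^*(gC)$ is a sum of independent indicators. Its mean is the right side of (2.2) plus one. Such a sum is at least the integer part of its mean with probability at least $1/2$ (Jogdeo and Samuels (1968)). ∎

We use these results together as follows. Suppose that for every sample $\xi$ in a set $H$, the conditional probability of $F(\eta)-F(\xi)\ge u$ is at least $1/2$. Then Markov's inequality gives

$$\mathbb P(H)\le2\exp\Big\{-\frac{u^2}{4(\sigma^2+u)}\Big\}. \tag{2.3}$$

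The window in (2.2) may depend on $\xi$. The map $g$, the function $a$ and the family $\mathcal W$ will always be nonrandom.

## 3. RATE OF CONVERGENCE

We first confine the window to a ball of radius $O(\delta_n)$, and then locate its centroid on the finer scale $\gamma_n$.

We drop the subscript $n$, assume $n\ge2$, and put $\lambda=n\alpha$, so that $\gamma^{-3}=\lambda\delta$. By affine equivariance we take $\theta_0=0$ and $V=(d+1)I$, which changes only constants. Thus $q(x)=(1+|x|^2)^{-(d+1)/2}$. The letters $c$ and $K$ denote positive constants that may change from line to line. Up to Theorem 3.3 they do not depend on $n$, $\alpha$ or $\mathcal C$.

Call $C\in\mathcal C$ *efficient* if no member of $\mathcal C$ with strictly smaller volume has a larger count. Type II windows are efficient. So is every window with maximal count for its own volume, because a smaller window can be dilated about an interior point.

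**Theorem 3.1 (Consistency).** Assume (A1) and (A2). There are positive constants $R\ge1$, $A$, $c$, $\alpha_0$, depending only on $p$, with the following property. If $\alpha\le\alpha_0$ and $\lambda\delta^4\ge A\log n$, then on an event $\Omega$ of probability at least $1-e^{-c\lambda\delta^4}$:

(i) every efficient window with volume in $[\alpha/4,4\alpha]$ lies in $B(R\delta)$;

(ii) every Type II window has volume in $[\alpha/2,2\alpha]$;

(iii) $P_nB(2R\delta)\le1/2$.

**Proof.** The assumptions give $c\min(|x|^2,1)\le p_0-p(x)\le K|x|^2$. Let $x$ be a point of a convex body $C$ with the largest norm $\rho$. The subset $x+\frac14(C-x)$ of $C$ stays at distance at least $\rho/2$ from the origin. Therefore

$$\int_C(p_0-p)\ge c|C|\min(\rho^2,1). \tag{3.1}$$

*Step 1: a bounded region.* Fix $\epsilon\in(0,1/4)$. We claim that outside an event of probability $n^Ke^{-c\lambda}$,

$$P_nC\le PC+\epsilon(|C|+\alpha)\quad\text{for all convex bodies }C. \tag{3.2}$$

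By John's theorem and compactness, each $C$ lies in a polytope $Q$ with $|Q|\le(1+\epsilon')|C|$ and a number of facets depending only on $d$ and $\epsilon'$. These polytopes form a VC class. The relative deviation inequality (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) gives

$$\mathbb P\{P_nQ-PQ>\epsilon'\sqrt{\alpha P_nQ}\ \text{ for some }Q\}\le n^Ke^{-\epsilon'^2\lambda/4}.$$

Use $\sqrt{\alpha P_nQ}\le\alpha+P_nQ$ and $p\le p_0$, and take $\epsilon'$ small. This proves (3.2), for any $\alpha>0$.

By affine invariance, $\mathcal C$ has a member $C_0$ of unit volume inside a centered ball whose radius depends only on $d$. For small $\alpha_0$, binomial tail bounds show that outside an event of probability $Ke^{-c\lambda}$,

$$P_n(v^{1/d}C_0)\ge p_0v-\epsilon\alpha\quad\text{for } v=j\epsilon\alpha,\ 1\le j\le4/\epsilon. \tag{3.3}$$

Suppose (3.2) and (3.3) hold, and let $C$ be efficient with volume in $[\alpha/4,4\alpha]$. Compare $C$ with the largest window in (3.3) whose volume is less than $|C|$. This gives $\int_C(p_0-p)\le(p_0+6)\epsilon\alpha$. Fix $\epsilon<p_0/8$ so small that (3.1) then forces $C\subset B(1)$.

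Since $m=p_0\lambda$, the bounds (3.2) and (3.3) also give (ii). Once $R$ is fixed, (iii) follows from (3.2) for small $\alpha_0$.

*Step 2: a region of radius $R\delta$.* There is a family of at most $n^K$ ellipsoids, each of volume at most $K\alpha$, such that every convex body in $B(1)$ with volume in $[\alpha/4,4\alpha]$ lies in one of them. Indeed, John's theorem gives an enclosing ellipsoid of volume at most $4d^d\alpha$, with semi-axes between $c\alpha$ and $d$. Round its center and defining matrix to a grid whose mesh is a small multiple of $\alpha$, and double its axes. The number of results is at most $n^K$ because $\alpha\ge1/n$.

Take one such ellipsoid $E$, and a number $v\in[\alpha/8,4\alpha]$ of the form $\alpha(1-\delta^2)^j$, $j\in\mathbb Z$. Let $H$ be the event that (3.2) holds and some efficient $C\subset E$ satisfies

$$\alpha/4\le|C|\le4\alpha,\qquad(1-\delta^2)|C|\le v<|C|,\qquad C\not\subset B(R\delta).$$

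Let $g$ be an affine map of determinant $1-\delta^2$ that takes $E$ to a ball about the origin. Then $gE\subset B(K_1\delta)$. On $E$ we have $(p\circ g)J_g\ge a_0p_0$, where $a_0=1-K_2\delta^2\ge1/2$.

Apply Lemma 2.4 with $a=a_0E$. On $H$ we have $P_nE\le1/2$ and $N(C)\le K\lambda$. By (3.1), and since $R\delta\le1$ for small $\alpha_0$, the right side of (2.2) is at least

$$a_0N(C)+\frac n4\int_C(p_0-p)-1\ \ge\ N(C)+(cR^2-K)\lambda\delta^2-1.$$

These constants do not depend on $R$. Fix $R$ so that the last expression is at least $N(C)+\lambda\delta^2$.

Let $F$ be the largest count among windows in $B(K_1\delta)$ with volume in $[\alpha/8,v]$. Efficiency gives $F(\xi)\le N(C)$, while $gC$ is a candidate for $F(\eta)$. Theorem 2.3, with $h=0$ and $\beta=PB(K_1\delta)$, gives $\sigma^2\le K\lambda$. So (2.3) with $u=\lambda\delta^2$ yields $\mathbb P(H)\le2e^{-c\lambda\delta^4}$.

There are at most $n^K$ pairs $(E,v)$. For large $A$, the condition $\lambda\delta^4\ge A\log n$ absorbs all the polynomial factors. This proves (i). ∎

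Before the proof of the rate, we describe the idea. Suppose the centroid of the best window lies at distance $t$ from the mode. We move the nearby observations by about $t$, with a map that preserves convexity, does not enlarge this window, and thins the density everywhere nearby by a fraction of order $t^2$. Restoring the density adds about $\lambda t^2$ fresh points to the moved window. By Theorem 2.3 the maximum can change by only about $(\lambda t/\delta)^{1/2}$. This forces $t=O(\gamma)$.

A translation will not serve, because it raises the density on one side. Points would have to be deleted there, at a cost that depends on the overfitted count. A projective map avoids all deletions.

For a unit vector $e$, write $x=x_1e+x_\perp$ with $x_\perp$ orthogonal to $e$, and define

$$\phi_s(x)=\frac{(x_1\cos s-\sin s)e+x_\perp}{w},\qquad w=\cos s+x_1\sin s.$$

This is a rotation of the sphere seen in central projection. Where $w>0$, its Jacobian is $w^{-(d+1)}$, and $1+|\phi_sx|^2=(1+|x|^2)/w^2$. Hence

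$$(q\circ\phi_s)J_{\phi_s}=q, \tag{3.4}$$

which is the classical invariance of the Cauchy law (Knight and Meyer (1976)).

Put $D=B(2R\delta)$, $c_0=p_0/64$, and

$$\mathcal W=\{C\in\mathcal C:\ C\subset D,\ \alpha/4\le|C|\le4\alpha\}.$$

**Lemma 3.2.** Let $g=(1+\epsilon)\phi_s$, where $0\le s\le\delta/8$ and $16s\,\omega(3R\delta)\le\epsilon\le1/8$. If $\alpha_0$ is small, the following hold.

(i) $|gx-x|\le2s+3R\delta\epsilon$ on $D$, and $gB(R\delta)\subset D$.

(ii) Uniformly over convex bodies $C\subset D$,

$$|gC|=(1+\epsilon)^d\,|C|\,\{1-(d+1)s\,e'\theta(C)+O(s^2)\}.$$

(iii) Lemma 2.4 applies with $a=D$. For $\xi\in\Omega$ and $C\in\mathcal W$, with conditional probability at least $1/2$,

$$N^*(gC)\ge N(C)+c_0\lambda\epsilon-1.$$

**Proof.** We have $w(\phi_sx-x)=-(1+x_1^2)(\sin s)e+(1-w)x_\perp$. So $|\phi_sx-x|\le2s$ when $|x|$ and $s$ are at most $1/4$. This gives (i), and shows that $\phi_sD$ and $gD$ lie in $B(3R\delta)$.

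For (ii), integrate $w^{-(d+1)}=1-(d+1)sx_1+O(s^2)$ over $C$.

For (iii), let $x\in D$ and $y=\phi_sx$. By (3.4),

$$\begin{aligned}\log\frac{p(gx)J_g(x)}{p(x)}&=d\log(1+\epsilon)+\log\frac{p((1+\epsilon)y)}{p(y)}+\log\frac{p(y)}{q(y)}-\log\frac{p(x)}{q(x)}\\&\ge\frac\epsilon2-K\epsilon\delta^2-2s\,\omega(3R\delta)\ \ge\ \frac\epsilon4.\end{aligned}$$

Thus $a=D$ is allowed, and $P(gC)-PC\ge\epsilon PC/4\ge\epsilon p_0\alpha/32$. Insert this and $P_nD\le1/2$ in (2.2). ∎

**Theorem 3.3 (Rate of convergence).** Assume (A1) and (A2). There are positive constants $A,c,\alpha_0$, depending only on $p$, such that the following holds for every class of windows and for both types of estimator. If $\alpha_n\le\alpha_0$ and $n\delta_n^{d+4}\ge A\log n$, then

$$\mathbb P\{|\hat\theta_n-\theta_0|>t\}\le A\exp\{-c(t/\gamma_n)^3\}\qquad\text{for }A\omega(A\delta_n)\le t\le\delta_n.$$

In particular, if $\alpha_n\to0$ and $n\delta_n^{d+4}/\log n\to\infty$, then

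$$\hat\theta_n=\theta_0+O_p\big(\gamma_n+\omega(A\delta_n)\big).$$

**Proof.** The second statement follows from the first, since $\gamma_n$ and $\omega(A\delta_n)$ are then $o(\delta_n)$.

For the first, note that $\mathbb P(\Omega^c)\le e^{-c\lambda\delta t^3}$ when $t\le\delta$. By a union bound over the $2d$ coordinate directions, it suffices to prove, for a fixed unit vector $e$, that

$$\mathbb P(H)\le Ke^{-c\lambda\delta t^3},\qquad H=\Omega\cap\{e'\hat\theta\ge t\},\qquad16\,\omega(3R\delta)\le t\le\delta. \tag{3.5}$$

We may assume that $\lambda t^2$ exceeds a large constant, since otherwise (3.5) is trivial.

Take $s=c_1t$, $\epsilon=st$ and $g=(1+\epsilon)\phi_s$. Choose $c_1\le1/8$ so that the remainder in Lemma 3.2(ii) is at most $\epsilon/2$ in absolute value. On $H$ we have $\hat C\subset B(R\delta)$, and for small $\alpha_0$,

$$\tfrac12|\hat C|\le|g\hat C|\le|\hat C|\,e^{d\epsilon-(d+1)\epsilon+\epsilon/2}\le(1-\epsilon/4)|\hat C|. \tag{3.6}$$

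Hence $g\hat C\in\mathcal W$.

The coupling of Lemma 3.2 moves every observation in $D$ by at most $Kt$. So Theorem 2.3 applies to $\mathcal W$, or to a compact subfamily, with $\beta=0$ and $\sigma^2=K\lambda t/\delta$. If $u$ is a fixed positive multiple of $\lambda t^2$, then

$$\frac{u^2}{4(\sigma^2+u)}\ge c\lambda\delta t^3. \tag{3.7}$$

It remains to exhibit a gain of that size.

*Type I.* Let $F$ be the largest count among members of $\mathcal W$ with volume at most $\alpha$. Then $F(\xi)\le N(\hat C)$. On $H$, the window $g\hat C$ is a candidate for $F(\eta)$ by (3.6). Lemma 3.2(iii) shows that with conditional probability at least $1/2$,

$$F(\eta)-F(\xi)\ge c_0\lambda\epsilon-1\ge c_0\lambda\epsilon/2.$$

Now (2.3) and (3.7) give (3.5).

*Type II.* Put $\kappa=c_0/(8d)$, $u=\kappa\lambda\epsilon/16$, and

$$F(\xi)=\max_{C\in\mathcal W}\big\{\min(N(C),m+u)-\kappa n|C|\big\}.$$

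Let $H_1$ be the part of $H$ where some maximizer has volume at least $|\hat C|$, and let $H_2=H\setminus H_1$.

On $H_1$ we have $F(\xi)\le m+u-\kappa n|\hat C|$. All observations in $\hat C$ are mapped into $g\hat C$, so $N^*(g\hat C)\ge m$. By (3.6) and $|\hat C|\ge\alpha/2$,

$$F(\eta)\ge m-\kappa n|\hat C|+2u\ge F(\xi)+u.$$

So $H_1$ satisfies the bound in (3.5).

On $H_2$, let $\tilde C$ be a maximizer. Then $|\tilde C|<|\hat C|\le2\alpha$, and hence $N(\tilde C)<m$. A window with maximal count for the volume $|\tilde C|$ is efficient, so it belongs to $\mathcal W$ by Theorem 3.1. Its count cannot exceed $N(\tilde C)$, since it would then give a larger value in $F$. Thus $\tilde C$ itself has maximal count for its volume, and $\tilde C\subset B(R\delta)$.

For $H_2$ we use a different coupling, given by Lemma 3.2 with the pure dilation

$$\tilde gx=(1+\tilde\epsilon)x,\qquad\tilde\epsilon=u/(c_0\lambda)\le\epsilon.$$

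It also moves points of $D$ by at most $Kt$. Moreover $|\tilde g\tilde C|\le|\tilde C|+4d\tilde\epsilon\alpha$ and $\tilde g\tilde C\in\mathcal W$. With conditional probability at least $1/2$, the count of this window is at least $N(\tilde C)+u-1$, a number below the cap $m+u$. The penalty rises by at most $4d\kappa\lambda\tilde\epsilon=u/2$. Therefore

$$F(\eta)-F(\xi)\ge u/2-1\ge u/4.$$

Again (2.3) and (3.7) apply, and (3.5) follows. ∎

For elliptical densities a constant bandwidth of any size can be treated. The proof also shows what is lost when translations are used in place of projective maps.

**Theorem 3.4 (Constant bandwidth).** Let $p(x)=\psi(|L(x-\theta_0)|)$ be a $C^2$ density, with $L$ invertible and $\psi'<0$ on $(0,\infty)$. Let $\hat\theta_n$ be of Type I, for the class of all convex bodies and a fixed volume $\alpha>0$. Then

$$\hat\theta_n=\theta_0+O_p\big(n^{-1/3}+n^{-2/(d+1)}\big).$$

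If $P$ is a multivariate Cauchy distribution, then $\hat\theta_n=\theta_0+O_p(n^{-1/3})$ in every dimension.

**Proof.** Constants may now depend on $\alpha$. Take $\theta_0=0$ and $L=I$, with $p$ proportional to $q$ in the Cauchy case. Let $B_0=B(r)$ have volume $\alpha$, and redefine $D=B(3r)$. For $|C|=\alpha$,

$$PB_0-PC=\int_{C\triangle B_0}|p-\psi(r)|. \tag{3.8}$$

By (3.2) and $P_n\hat C\ge P_nB_0$, the left side tends to zero in probability at $C=\hat C$. Thus $|\hat C\triangle B_0|\to0$ in probability. By convexity, $B(r/2)\subset\hat C\subset B(2r)$ with probability tending to one. We work on this event.

Put $b_n=n^{-2/(\max(d,4)+1)}$. For every fixed measurable $f$ with $|f|\le1$,

$$\mathbb E\sup_{\text{convex }C\subset D}|(P_n-P)fC|\le Kb_n. \tag{3.9}$$

For $f=1$ this follows from Lemma 1 of Kur, Dagan and Rakhlin (2019) and the entropy bound of Bronshtein (1976). Symmetrization and the contraction principle extend it to all $f$, with a constant not depending on $f$. In particular $PB_0-P\hat C=O_p(b_n)$.

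Let $g$ be a projective map for which $\ell=(p\circ g)J_g/p$ satisfies $|\ell-1|\le\tau$ on $D$. Use Lemma 2.4 with $a=\min(1,\ell)D$. The right side of (2.2) equals

$$N(C)-nP_n\{(1-a)C\}+n\frac{P_n(1-a)}{P(1-a)}P\{(\ell-a)C\}-1.$$

On $D$, both $1-a$ and $\ell-a$ lie in $[0,\tau]$, and $P(1-a)\ge PD^c>0$. By (3.9), the last display is at least

$$N(C)+n\{P(gC)-PC-\tau Z\}-1, \tag{3.10}$$

where $Z\ge0$ does not depend on $C$ and $\mathbb EZ\le Kb_n$.

*General case.* Let $t=M(n^{-1/3}+b_n)$ and $gx=x-se$, with $s=c_1t$. We may take $\tau=Ks$. Put $\nu=-\psi'(r)/r>0$. The field $\nabla p(x)+\nu x$ vanishes on the boundary of $B_0$ and integrates to zero over $B_0$. On $D$ its norm is at most $K\big||x|-r\big|$, and hence at most $K|p(x)-\psi(r)|$. By (3.8),

$$\Big|\int_{\hat C}\nabla p+\nu\alpha\hat\theta\Big|\le K(PB_0-P\hat C).$$

If $e'\hat\theta\ge t$, Taylor's formula shows that the braces in (3.10), at $C=\hat C$, are at least

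$$s\{\nu\alpha t-Ks-K(PB_0-P\hat C)-KZ\}.$$

For small $c_1$ this exceeds $ct^2$, outside an event of probability $K/M+o(1)$.

*Cauchy case.* Let $t=Mn^{-1/3}$ and $g=(1+\epsilon)\phi_s$, with $s=c_1t$ and $\epsilon=st$. The expansion in Lemma 3.2(ii) holds on any fixed ball for small $s$. So (3.6) holds when $e'\hat\theta\ge t$ and $c_1$ is small. By (3.4) we may take $\tau=K\epsilon$, and $P(\phi_s\hat C)=P\hat C$. Since $\phi_s\hat C$ contains the origin, dilating it adds probability at least $c\epsilon$. The braces in (3.10) are therefore at least $\epsilon(c-KZ)$. This exceeds a positive multiple of $t^2$ with probability tending to one.

In both cases, let $F$ be the largest count among convex bodies in $D$ with volume in $[\alpha/2,\alpha]$. Then $F(\xi)\le N(\hat C)$, and $g\hat C$ is a candidate for $F(\eta)$. Theorem 2.3 applies with $h=Kt$ and $\beta=\tau$, so $\sigma^2\le Knt$. By (2.3) with $u=cnt^2$,

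$$\limsup_n\mathbb P\{e'\hat\theta\ge t\}\le K/M+2e^{-cM^3}.$$

Let $M\to\infty$, and note that $b_n\le n^{-1/3}$ for $d\le5$. ∎

We turn to the choice of a shrinking bandwidth. In addition to (A1) and (A2), suppose that $\nabla p(\theta_0+x)=-p_0Vx+O(|x|^k)$ for some $1<k\le3$. Then $\omega(r)=O(r^k)$, and the two terms in Theorem 3.3 balance when

$$\alpha_n\asymp n^{-d/(d+1+3k)},\qquad\text{which gives}\qquad\hat\theta_n-\theta_0=O_p\big(n^{-k/(d+1+3k)}\big). \tag{3.11}$$

The bandwidth condition holds, since $n\delta_n^{d+4}\asymp\delta_n^{3-3k}$ grows as a power of $n$. These are the bandwidth and the rate that Kim (1994) obtained for one fixed shape with bias of order $\alpha_n^{k/d}$.

## 4. APPLICATION

In both examples $\mathcal C$ is the class of all convex bodies.

**Example 4.1.** Let $P$ be a nondegenerate normal distribution. For a constant volume, Theorem 3.4 gives the Type I estimator the error $O_p(n^{-1/3})$ when $d\le5$, and $O_p(n^{-2/(d+1)})$ when $d>5$. For $d\ge4$ the argument by uniform deviations gives only $n^{-1/(d+1)}$. With a shrinking volume, (3.11) applies with $k=3$. It gives $O_p(n^{-3/(d+10)})$, which is the better bound when $d\ge18$.

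For a multivariate Cauchy distribution with unknown location and scatter, $\omega$ vanishes identically. Theorem 3.3 then allows $m_n$ to be any sufficiently small fixed fraction of $n$. The centroid of the smallest convex set containing that fraction of the sample satisfies

$$\mathbb P\{|\hat\theta_n-\theta_0|>t\}\le Ae^{-cnt^3}$$

for all large $n$ and all $t$ below a fixed constant. Here the exponent of the rate does not depend on the dimension.

**Example 4.2.** Let $p$ satisfy (A1) and be $C^3$ near $\theta_0$, with a negative definite Hessian there. No symmetry is assumed. Take the smallest convex set containing $m_n\asymp n^{7/(d+7)}$ observations. This choice requires no knowledge of $p_0$ or of the Hessian. By (3.11) with $k=2$, its centroid satisfies

$$\hat\theta_n=\theta_0+O_p\big(n^{-2/(d+7)}\big)$$

for every $d$. For $d=1$ this is Chernoff's $n^{-1/4}$, and for $d=2$ it is the rate $n^{-2/9}$ found by Kim (1994) for discs. For large $d$ the exponent is nearly three times the exponent $2/(3d+2)$ given by uniform deviations. Like the rate for a fixed shape, it falls short of the minimax rate $n^{-2/(d+6)}$ attained by smooth kernel methods (Tsybakov (1990)).

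## REFERENCES

(1) Berthet, P. and Einmahl, J.H.J. (2022). Cube root weak convergence of empirical estimators of a density level set. *Annals of Statistics*, **50**, 1423–1446.

(2) Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, **9**, 323–375.

(3) Bronshtein, E.M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, **17**, 393–398.

(4) Cator, E. and Groeneboom, P. (2006). Second class particles and cube root asymptotics for Hammersley's process. *Annals of Probability*, **34**, 1273–1295.

(5) Chatterjee, S. (2007). Stein's method for concentration inequalities. *Probability Theory and Related Fields*, **138**, 305–321.

(6) Chernoff, H. (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics*, **16**, 31–41.

(7) Davies, L. (1992). The asymptotics of Rousseeuw's minimum volume ellipsoid estimator. *Annals of Statistics*, **20**, 1828–1843.

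(8) Dembin, B., Elboim, D., Hadas, D. and Peled, R. (2024). Minimal surfaces in random environment. arXiv:2401.06768.

(9) Han, Q. (2021). Set structured global empirical risk minimizers are rate optimal in general dimensions. *Annals of Statistics*, **49**, 2642–2671.

(10) Hartigan, J.A. (1987). Estimation of a convex density contour in two dimensions. *Journal of the American Statistical Association*, **82**, 267–270.

(11) Jogdeo, K. and Samuels, S.M. (1968). Monotone convergence of binomial probabilities and a generalization of Ramanujan's equation. *Annals of Mathematical Statistics*, **39**, 1191–1195.

(12) Kim, J. (1994). Asymptotic theory for multi-dimensional mode estimator. *Journal of the Korean Statistical Society*, **23**, No. 2.

(13) Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, **18**, 191–219.

(14) Knight, F.B. and Meyer, P.A. (1976). Une caractérisation de la loi de Cauchy. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **34**, 129–134.

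(15) Kur, G., Dagan, Y. and Rakhlin, A. (2019). Optimality of maximum likelihood for log-concave density estimation and bounded convex regression. arXiv:1903.05315.

(16) Nolan, D. (1991). The excess-mass ellipsoid. *Journal of Multivariate Analysis*, **39**, 348–371.

(17) Polonik, W. (1997). Minimum volume sets and generalized quantile processes. *Stochastic Processes and their Applications*, **69**, 1–24.

(18) Sager, T.W. (1979). An iterative method for estimating a multivariate mode and isopleth. *Journal of the American Statistical Association*, **74**, 329–339.

(19) Schmidt, W.M. (1975). Irregularities of distribution IX. *Acta Arithmetica*, **27**, 385–396.

(20) Stute, W. (1977). Convergence rates for the isotrope discrepancy. *Annals of Probability*, **5**, 707–723.

(21) Tsybakov, A.B. (1990). Recursive estimation of the mode of a multivariate distribution. *Problems of Information Transmission*, **26**, 31–37.

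(22) Venter, J.H. (1967). On estimation of the mode. *Annals of Mathematical Statistics*, **38**, 1446–1455.
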